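# Maximum Integral Flow with Energy Constraints at Depth d: Ratio 1/(d+1) and Nearly Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Maximum Integral Flow with Energy Constraints problem, every node of a directed graph has a battery, and sending a packet along an edge costs its tail the weight of that edge. The goal is to deliver as many indivisible packets as possible from r to s. Suppose that every simple rs-path has at most d nodes whose outgoing edges differ in weight, as happens when every such path has at most d edges. For arbitrary nonnegative weights and batteries, we give a polynomial time algorithm with ratio 1/(d+1), and show that d+1 is exactly the integrality gap of the natural LP. In any network, the algorithm also has ratio 1/(2ℓ) if some optimal flow uses ℓ hops per packet on average.

Unless P = NP, the dependence on d is optimal up to a polylogarithmic factor: there is a constant c such that ratio c(log d)⁶/d is NP-hard for every sufficiently large fixed d.

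Nutov stated a ratio approaching 1/16 for all networks. Ours is better for d ≤ 14. We also identify an error in his proof, which by our hardness result cannot be repaired unless P = NP.

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

Network design problems become harder when the edges at a node draw on a common budget. Wireless sensor networks are a standard example. A sensor pays for each transmission from its battery, and the price depends on the receiver. We want to relay as much data as possible to a base station. If packets may be split, this is a linear program. We study packets that cannot be split.

Let δ(v) be the set of edges leaving v, and write f(A) = Σ_{e∈A} f(e). An *rs-flow* is a nonnegative function on the edges that is conserved at every node other than r and s. We assume that no edge enters r or leaves s, so the value of f is |f| = f(δ(r)). Flows are integral unless we call them fractional.

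**Maximum Integral Flow with Energy Constraints**

*Instance:* A digraph G = (V,E) on n nodes, a source r, a sink s, and nonnegative rational weights w(e) and batteries b(v).

*Objective:* Maximize |f| over the *feasible* flows, namely those with

en_f(v) := Σ_{e∈δ(v)} f(e)w(e) ≤ b(v) for all v ∈ V.  (1)

Let k denote the optimum. We assume that no rs-path has weight 0, since otherwise k is infinite. We delete all loops and all edges vu with w(vu) > b(v).

Call a node *mixed* if two of its outgoing edges differ in weight, and *uniform* otherwise. If all edges leaving v have weight w > 0, we round b(v) down to a multiple of w. None of these steps changes k. The *natural LP* maximizes |x| over the fractional flows x that satisfy (1). Its optimum τ is finite, and τ ≥ k.

If all nodes are uniform, the problem is Max-Flow with node capacities. Bodlaender, Tan, van Dijk and van Leeuwen [1] proved that it is APX-hard with two weights. Nutov [8] stated that a flow of value ⌊k/16⌋ can always be found in polynomial time, and deduced a ratio of at least 1/31. Later work on related lifetime problems includes [6, 9].

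The proof in [8] has an error. Its Corollary 2.4 asserts that a graph with k edge-disjoint rs-paths has a subgraph with ⌊k/16⌋ such paths in which every weighted outdegree drops by a factor of 4. Take 16 paths r → v_i → s with unit weights. Any subgraph containing an rs-path keeps the whole weighted outdegree of some v_i, so the assertion fails. The rounding theorem used there needs w(vu) ≤ b(v), and this condition is lost when the bounds are scaled down.

We ask what can be guaranteed with no assumption on weights or batteries. We answer in terms of the length of the routes, which can be small even in a very large network.

### 1.2 Our results

The *depth* of an instance is the largest number of mixed nodes on a simple rs-path. For a nonzero flow g, let

ℓ(g) = max{ 1, (1/|g|) Σ_{v mixed} g(δ(v)) }.

This is at most the average number of hops per packet in g.

**THEOREM 1.1.** *Maximum Integral Flow with Energy Constraints admits a polynomial time algorithm whose output is a feasible flow of value at least*

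*(i) τ/(d+1) ≥ k/(d+1), where d is the depth of the instance, and*

*(ii) |g|/(2ℓ(g)), for every nonzero feasible flow g.*

*For every d, the integrality gap of the natural LP over instances of depth at most d is exactly d+1.*

The algorithm need not know d or g, and its running time is polynomial even when d is not constant. It is exact for d = 0. Its ratio exceeds 1/16 for d ≤ 14, and exceeds 1/31 for d ≤ 29. For larger d it does not improve on the figures stated in [8]. The next theorem shows that an almost linear loss in d is unavoidable.

**THEOREM 1.2.** *There is a constant c such that, for every sufficiently large fixed d, it is NP-hard to approximate Maximum Integral Flow with Energy Constraints within ratio c(log d)⁶/d. This holds even if every simple rs-path has at most d edges, all nodes except r have the same battery B, and every weight is 1 or B.*

Thus, unless P = NP, the best ratio at depth d is 1/d up to a polylogarithmic factor, and the main theorem of [8] is false. The hard instances contain directed cycles, and we make no hardness claim for acyclic networks.

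The algorithm first rounds the LP by the sorting technique of Shmoys and Tardos [12]. This leaves at most one surplus packet at each node. We then decompose the flow into paths so that the surplus packet of a node lies on the first path to visit it. The paths can then be split into d+1 feasible classes, by the first-fit argument used for conflict-free colorings of bounded-degree hypergraphs [10].

The hardness proof starts from Chan's PCP [2]. It uses the graph of Feige, Goldwasser, Lovász, Safra and Szegedy [3], sparsified as by Trevisan [13]. Representing conflicts by crossings of routes is familiar from other flow problems; see [11]. The ingredients specific to our problem are a crossing gadget for energy constraints and a tree that tests conflicts at every scale of flow value.

## 2. PROOF OF THEOREM 1.1

Order the edges leaving each node by nonincreasing weight, breaking ties once and for all. If v sends flow in f, let e_v be the first edge in this order with f(e_v) > 0.

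**DEFINITION 2.1.** A flow f is *nearly feasible* if its support is acyclic, it satisfies (1) at all uniform nodes, and every mixed node v that sends flow satisfies

en_f(v) − w(e_v) ≤ b(v).  (2)

For such f, every flow f′ ≤ f with f′(e_v) < f(e_v) satisfies (1) at v.

**LEMMA 2.2.** *Given a solution x of the natural LP and edge costs c ≥ 0, one can find in polynomial time a nearly feasible flow f of value ⌈|x|⌉. If |x| is an integer, then c·f ≤ c·x.*

PROOF. For a node v, let e_1, …, e_p be its outgoing edges in order. Put A_i = {e_1, …, e_i}, w_i = w(e_i) and w_{p+1} = 0. Add a path v → v_p → … → v_1 of cost 0, and move the tail of e_i to v_i. Do this at every node.

The flow x extends to the new network, with x(A_i) on the edge entering v_i. Give each edge the ceiling of its flow as its capacity. The maximum flow value is an integer and is at least |x|. Compute a minimum cost integral flow of value ⌈|x|⌉. If |x| is an integer, its cost is at most c·x.

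Contract the added paths and cancel all flow cycles. The resulting flow f satisfies

f(A_i) ≤ ⌈x(A_i)⌉ for every v and i.

If v is uniform with weight w > 0, then b(v)/w is an integer and x(A_p) ≤ b(v)/w. Hence (1) holds at v. For w = 0 it holds trivially.

Now let v be mixed and send flow, and let y be f with one unit removed from e_v. If e_v ∉ A_i, then y(A_i) = 0. Otherwise y(A_i) ≤ ⌈x(A_i)⌉ − 1 ≤ x(A_i). Summation by parts gives

en_f(v) − w(e_v) = Σ_i (w_i − w_{i+1}) y(A_i) ≤ Σ_i (w_i − w_{i+1}) x(A_i) = en_x(v) ≤ b(v). □

When the value is large, the surplus packets can simply be discarded.

**LEMMA 2.3.** *From a nearly feasible flow f one can obtain in polynomial time a feasible flow of value at least |f| − n. If d = 0, then f itself is feasible.*

PROOF. In a flow with acyclic support, every edge carrying flow lies on a simple rs-path of the support. Process the mixed nodes v that send flow in f. If e_v still carries f(e_v) units, remove one unit along an rs-path through e_v. At most n units are removed, and the result is feasible by (2).

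If d = 0, then no mixed node sends flow. □

The main step deals with small values.

**LEMMA 2.4.** *Let f be a nearly feasible flow of value q ≥ 1. In time polynomial in q and the input size, one can find a feasible flow of value at least max{ q/(d+1), q/(2ℓ(f)) }.*

PROOF. Extract paths P_1, …, P_q from f as follows. Start at r, and always leave the current node by the first edge in its order that still carries flow. By conservation and acyclicity, this traces a simple rs-path. Subtract one unit along it and repeat.

The *leader* of a mixed node v is the first extracted path through v. By construction, it uses e_v. Define a graph H on the q paths by joining the leader of each mixed node to every other path through that node.

We claim that every independent set I of H forms a feasible flow. At a uniform node this holds because f satisfies (1) there. Let v be a mixed node that sends flow in f.

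- If its leader is not in I, then (2) gives (1) at v.
- If its leader is in I, then no other path of I visits v. So v spends w(e_v) ≤ b(v).

Every neighbor of P_i with a smaller index is the leader of a mixed node on P_i. There are at most d such neighbors. Hence first-fit, in the order P_1, …, P_q, colors H with at most d+1 colors. The largest class has at least q/(d+1) paths.

For the second bound, let t be the number of mixed nodes that send flow, and let Λ = Σ_{v mixed} f(δ(v)) ≤ ℓ(f)q. The graph H has at most Λ − t edges.

If t ≤ q/2, take the paths that lead no node. They are independent, and there are at least q/2 ≥ q/(2ℓ(f)) of them.

If t > q/2, apply the minimum-degree greedy algorithm, which attains Turán's bound [4]. It finds an independent set of size at least

q²/(q + 2(Λ − t)) ≥ q²/(2Λ) ≥ q/(2ℓ(f)).

Return the largest of the sets found. □

The algorithm is now the following.

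1. Solve the natural LP, and use Lemma 2.2 to obtain a nearly feasible flow f_0 of value ⌈τ⌉. If τ = 0, return the zero flow.
2. If ⌈τ⌉ ≥ 2n, return the flow given by Lemma 2.3.
3. Otherwise, give cost 1 to the edges leaving mixed nodes and cost 0 to all others. For q = 1, …, ⌊τ⌋, find a cheapest LP solution of value q, and round it to a flow f_q by Lemma 2.2.
4. Apply Lemma 2.4 to f_0, f_1, …, f_{⌊τ⌋}, and return the best result.

Steps 3 and 4 involve only values below 2n, so the running time is polynomial.

Step 2 returns value at least τ/2, and at least τ if d = 0. This gives both (i) and (ii).

In Step 4, the flow f_0 gives (i). For (ii), let g be feasible with value q ≥ 1. Then g is an LP solution, so f_q costs no more than g. Thus ℓ(f_q) ≤ ℓ(g), and Lemma 2.4 gives (ii).

By (i), the integrality gap is at most d+1. The following example completes the proof of Theorem 1.1.

**LEMMA 2.5.** *For all integers B > d ≥ 0 with B ≥ 2, there is an instance of depth d with k = 1 and τ ≥ (d+1)(1 − d/B).*

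PROOF. Take an edge rv_1 of weight 0, a path v_1 → … → v_{d+1} with unit weights, and an edge v_i s of weight B for every i. All batteries are B. The mixed nodes are v_1, …, v_d.

A node that sends two or more packets cannot use its edge to s. So if two packets entered v_1, both would reach v_{d+1}, which can send only one. Hence k = 1.

Fractionally, send 1 − d/B along every edge v_i s. Each v_i then spends at most B(1 − d/B) + d = B. □

## 3. PROOF OF THEOREM 1.2

We convert a constraint system into a sequence of conflict graphs, one for each scale of flow value. We then embed all these graphs in a single network.

### 3.1 The conflict graphs

Let K = 2^a − 1. The Hadamard code of length K consists of the K+1 words (⟨u,z⟩)_{z≠0}, where u and z range over F_2^a. Each coordinate is 0 in exactly half of these words.

A *K-system* is a multiset of constraints on Boolean variables. Each constraint requires that K distinct variables, some of them negated, form a word of this code. The *value* of a system is the largest fraction of its constraints that one assignment satisfies.

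**THEOREM 3.1 (Chan [2]).** *For every fixed K = 2^a − 1 ≥ 3 and ε > 0, it is NP-hard to distinguish K-systems of value at least 1 − ε from those of value at most (K+1)/2^K + ε.*

Chan states this for a distribution on constraints. Rounding the probabilities and repeating constraints gives the form above.

We need each variable to occur a bounded number of times. This follows by a standard expander argument; compare [7].

**LEMMA 3.2.** *For every fixed K = 2^a − 1 ≥ 7, there is a constant R for which the following is NP-hard. Given a K-system in which every variable occurs in exactly R constraints, distinguish value at least 1/2 (a YES instance) from value at most 2(K+1)/2^K (a NO instance).*

PROOF. Apply Theorem 3.1 with ε = 2^{−K}. For some constant D, one can construct in polynomial time, on any number of vertices, a D-regular multigraph whose nontrivial normalized eigenvalues have absolute value at most ε. To do so, take the expanders in [5], add loops, and take a power.

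For each variable y, put such a graph on the occurrences of y, and create a new variable y_z for each vertex z. Replace each constraint by D^K copies. In a copy, each occurrence chooses one of its D neighbors z and uses y_z in place of y. Every new variable occurs in exactly R = D^K constraints. The value does not decrease, since all y_z may be set equal to y.

Fix an assignment to the new variables. Let p_y be the mean of all the y_z. For an occurrence o of y, let p_o be their mean over the neighbors of o. By the eigenvalue bound and Cauchy–Schwarz, the average of |p_o − p_y| over the occurrences of y is at most ε.

The fraction of satisfied copies of a constraint equals the probability that it holds for independent bits with means p_o. Replacing these means by the p_y changes this probability by at most Σ_o |p_o − p_y|. Setting each original variable y to 1 independently with probability p_y satisfies, in expectation, a fraction at most the original value. So the new value exceeds the original by at most Kε.

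Finally, (K+1)/2^K + ε + Kε = 2(K+1)/2^K. □

**LEMMA 3.3.** *For every integer z ≥ 1 and every 0 < γ < 1, there is a bipartite graph with z vertices on each side and maximum degree at most t = ⌊(2/γ) ln(e/γ)⌋ + 1, in which any two sets of at least γz vertices on opposite sides are joined by an edge.*

PROOF. Take the union of t independent random perfect matchings, and let m = ⌈γz⌉. One matching has no edge between two given m-sets with probability at most (1 − m/z)^m ≤ e^{−γm}. There are at most (e/γ)^{2m} pairs of m-sets, and (e/γ)^{2m} e^{−γmt} < 1. □

Fix an integer h ≥ 7. Let K be the least number of the form 2^a − 1 with K ≥ h, so that K+1 ≤ 2h. Take a system from Lemma 3.2, with M constraints.

A *view* is a constraint together with a satisfying assignment to its K variables. There are N = (K+1)M views. A global assignment agrees with one view of each constraint that it satisfies, and with no other views.

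For j = 0, …, h, give each view m_j = 2^{h−j} copies, called its *lanes of level j*. For j ≥ 1 we define a graph Γ_j on the Nm_j lanes of level j.

For a variable y, let Z_0(y) and Z_1(y) be the sets of lanes of level j whose views give y the value 0 and 1, respectively. Each has size z = m_j R(K+1)/2. Join these two sets by a graph from Lemma 3.3 with γ = 1/(Km_j). Since z is a constant, exhaustive search finds such a graph in constant time. Let Γ_j be the union of these graphs over all y.

**LEMMA 3.4.** *The graphs Γ_j have the following properties.*

*(i) The maximum degree of Γ_j is O(h³m_j), with an absolute constant.*

*(ii) The lanes whose views agree with a given assignment are independent in Γ_j.*

*(iii) In a NO instance, every independent set of Γ_j has size at most N/2 + 2Nm_j/2^K.*

PROOF. Each lane lies in K of the bipartite graphs. Each of those has degree O(Km_j log(Km_j)) = O(h²m_j). This proves (i). Adjacent lanes disagree on a variable, which proves (ii).

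For (iii), let S be independent. For each y, the set S has fewer than γz lanes in one of Z_0(y), Z_1(y). Delete these lanes from S, and give y the value of the other side.

Summing z over all variables gives KNm_j/2. So at most γKNm_j/2 = N/2 lanes are deleted. All remaining lanes agree with the assignment just defined. Their number is therefore at most m_j M · 2(K+1)/2^K = 2Nm_j/2^K. □

### 3.2 The network

Let B = 2^h. The source has battery NB, and every other node has battery B. Edges of weight 1 are *light*, and edges of weight B are *heavy*. In a feasible flow, a node other than r that sends at least two packets uses no heavy edge.

A *crossing of width p*, for 2 ≤ p ≤ B, has two sides i = 1, 2. Write i′ for the side other than i. Side i consists of a *chain* u^i_1, …, u^i_p, a *hub* t^i and an *exit* o^i. Its edges are:

- a light path u^i_1 → … → u^i_p → t^i;
- a light edge from t^i to each node of chain i′;
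- a heavy edge from each node of chain i′ to o^i.

The *input* of side i is a light edge entering u^i_1. Its *output* is a light edge leaving o^i. No other edges enter or leave the crossing, which has 2p+4 nodes.

**LEMMA 3.5.** *A crossing of width p has the following properties.*

*(i) If the input of side i′ is unused, then p packets can pass feasibly from the input of side i to its output.*

*(ii) Suppose that in a feasible flow the input of side i carries at least two packets. Then all flow entering the crossing leaves by the output of side i, and the input of side i′ carries at most one packet.*

PROOF. For (i), send all p packets along chain i to t^i. From there, send one packet through each node of chain i′ to o^i. Each node of chain i′ spends B, and every other node spends at most p.

For (ii), the node u^i_1 sends at least two packets, so they all take its light edge. By induction, the same holds at every node of chain i. Thus no flow enters o^{i′}, and by conservation all flow leaves through o^i.

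If the input of side i′ also carried two or more packets, then no flow would enter o^i either. This contradicts conservation. □

We now build the network in two steps.

*Trees.* For each view, arrange its lanes as the light edges of a binary tree. The lane of level h leads from r to a new node. For j ≥ 1, each lane of level j ends at a node where two lanes of level j−1, its *children*, begin. Each lane of level 0 ends at its own leaf, which has a heavy edge to s.

*Crossings.* For each j ≥ 1, greedily color the edges of Γ_j with O(h³m_j) colors so that each color class is a matching. For each edge of Γ_j, create a crossing of width 2^j, and assign one side to each of the two lanes. Replace each lane by a sequence of light edges that passes through its sides of its crossings, in increasing order of color. The lane enters each side by its input and leaves by its output.

For fixed h, the construction takes polynomial time.

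### 3.3 Analysis of the reduction

**LEMMA 3.6.** *Every simple rs-path has at most c_1 h⁴ 2^h edges, where c_1 ≥ 1 is an absolute constant.*

PROOF. Rank the crossings by decreasing level, and within a level by increasing color. Rank the end nodes of the lanes of level j after the crossings of level j and before those of level j−1. Put r first and s last. Every edge that is not inside a crossing leads to a strictly later rank.

A simple path therefore visits at most one crossing of each level and color, and at most one end node per level. At level j it visits O(h³m_j)·(2·2^j + 4) = O(h³2^h) nodes in crossings. Summing over the levels proves the lemma. □

**LEMMA 3.7.** *In a YES instance, k ≥ NB/(4h).*

PROOF. Take an assignment that satisfies at least M/2 constraints. For every view that agrees with it, send 2^j packets along each of its lanes of level j.

By Lemma 3.4(ii), each crossing is used by at most one lane, so Lemma 3.5(i) applies. Each branching node of a tree sends at most B packets on light edges. Each leaf sends at most one packet. The source spends at most NB. So the flow is feasible, and its value is at least

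MB/2 = NB/(2(K+1)) ≥ NB/(4h). □

**LEMMA 3.8.** *In a NO instance, k ≤ hN.*

PROOF. Fix a feasible flow. For a lane λ, let φ(λ) be the flow on its first edge. Call λ *thick* if φ(λ) ≥ 2. No lane of level 0 is thick, because its leaf can send only one packet.

By Lemma 3.5(ii), the flow along a thick lane does not decrease at any crossing. This has two consequences.

1. Two thick lanes cannot share a crossing. So the set S_j of thick lanes of level j is independent in Γ_j.
2. If λ is thick and has children λ′ and λ″, then φ(λ) ≤ φ(λ′) + φ(λ″).

Let θ(λ) be the number of thick lanes in the subtree of λ, including λ itself. We show by induction on the level that

φ(λ) ≤ 1 + θ(λ).

This is clear if λ is not thick. If λ is thick, then

φ(λ) ≤ φ(λ′) + φ(λ″) ≤ 2 + θ(λ′) + θ(λ″) = 1 + θ(λ).

Sum this inequality over the N lanes of level h. By Lemma 3.4(iii), and since Σ_{j=1}^h m_j < 2^h ≤ 2^K, the value of the flow is at most

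N + Σ_{j=1}^h |S_j| ≤ N + hN/2 + 2N ≤ hN. □

By Lemmas 3.2, 3.7 and 3.8, any ratio larger than 4h²/2^h is NP-hard on these networks.

Given a sufficiently large d, choose the largest h with c_1 h⁴ 2^h ≤ d. By Lemma 3.6, every simple rs-path has at most d edges. Moreover, h ≤ log₂ d and d < c_1 (h+1)⁴ 2^{h+1}. Hence

4h²/2^h = O((log d)⁶/d),

which proves Theorem 1.2.
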